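# Maximising Entropy Locally on Almost All Sparse Constraint Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When background knowledge consists of many constraints, each on a few variables, the maximum entropy function can be described by a linear number of parameters. This paper shows that a bounded number usually suffices to approximate it. We consider convex constraints of finitely many types. Each involves boundedly many variables, each variable occurs in boundedly many constraints, and variables are matched to constraints at random. Outside an exponentially small proportion of matchings, if the constraints are consistent with a fixed margin, the maximum entropy function is within cross entropy $\varepsilon n$ of a Markov network whose potentials are determined by neighbourhoods of radius $O(\varepsilon^{-2})$. Here $n$ is the number of variables and constraints. The same neighbourhoods determine, to within $\varepsilon$, most local marginals of a function that satisfies all the constraints and nearly maximises entropy. Without the margin, a version holds in which each constraint may be violated by $\varepsilon$. No decay of correlations is assumed. The potentials and marginals are read from a table of bounded size, which depends on the number of variables and constraints of each type but not on the matching. No efficient way of computing that table is claimed.

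## 1 Introduction

The maximum entropy principle tells an agent to select, from the probability functions compatible with her knowledge, the one with the greatest value of
$$H(p)=-\sum_v p(v)\log p(v).$$
In the worst case this is intractable. Williamson therefore asked for a method that fails only rarely, and proposed to exploit the fact that constraints tend to involve few variables.¹ He represented the maximum entropy function by a Markov network on the *constraint graph*, which joins variables that share a constraint. This brings the number of parameters down from exponential to linear. He then triangulated the graph to obtain a Bayesian network.

Small constraints do not guarantee a small triangulation, however. A random sparse constraint graph is typically an expander, and every triangulation of an expander has a clique of linear size.² The Markov network remains small, but each of its parameters may depend on every constraint. Finding these parameters is NP-hard even at bounded degree.³

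The aim here is to show that, up to a small error, such global dependence is rare. We fix a stock of variables and convex constraints, of finitely many types and bounded degree, and consider all ways of connecting them (§2). We *pool* constraints whose surroundings look alike to a certain distance, and require only that each pool be satisfied on average. The pooled problem has a bounded number of parameters (§3). For all but an exponentially small proportion of the ways of making the connections, we obtain the following.

- If the constraints are consistent, pooling loses almost nothing. Some function meets every individual constraint to within $\varepsilon$ and has nearly the entropy that the pooled problem allows (§5).
- If they are consistent with a margin, one local rule gives a Markov network within cross entropy $\varepsilon n$ of the maximum entropy function. On average it also gives that function's probabilities for each variable conditional on the others (§6).
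- If they are consistent, most local queries can be answered by table lookup, in approximate agreement with a single near-maximiser of entropy (§5, §7).

In §7 we also obtain a criterion for approximate consistency itself. The table has bounded size and serves almost all instances built from the given stock. Once it is available, the network is built in linear time and a query is answered in constant time. The cost of finding the table is a separate matter, discussed in §8.

The proof rests on a hidden symmetry. Suppose two nodes have identical tree-like surroundings. Exchanging the links at any one depth of the two trees gives an isomorphic graph in which the two nodes have traded places. So any difference between the nodes depends on links at every depth, and a little random rewiring erases it (§4). Averaging the solutions of slightly rewired problems thus treats look-alike constraints alike. Since entropy is concave, the averaging loses no entropy.

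> ¹ [Williamson 2002] §§3–5. See [Landes & Williamson 2022] for later developments.
> ² See [Friedman 2008] for regular graphs, and [Grohe & Marx 2009].
> ³ [Bresler et al. 2014], [Montanari 2015]. See also [Singh & Vishnoi 2014].

## 2 Framework and Notation

Fix integers $K,D\ge2$ and a finite set of *types*. Each type has at most $D$ numbered *slots*, and each slot has a *sort*.

- A *variable type* specifies a set of values in $\{1,\dots,K\}$. This set is determined by the sort of any one of its slots.
- A *constraint type* specifies a nonempty closed convex set of probability functions on the tuples of values for its slots.

Means, marginal tables, conditional probabilities, interval estimates and logical requirements all give constraints of this kind. Independence constraints, which are not convex, do not.

An *inventory* is a set of $n$ *nodes*, each with a type, such that for every sort the variables and the constraints have equally many slots of that sort. A *wiring* $G$ matches the variable slots bijectively to the constraint slots, respecting sorts. The matched pairs are *links*. They make the nodes into a bipartite multigraph, in which at most $D^{j+1}$ nodes lie within distance $j$ of any node.

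Probabilities over wirings refer to the uniform distribution. A property holds for *almost all* wirings if it fails with probability $e^{-\Omega(n)}$. Asymptotic notation may hide dependence on the types and on fixed parameters, but not on the inventory.

Let $V$ be the set of variables. Given a wiring and an assignment $v$ to $V$, each constraint $c$ reads a tuple $v_c$ through its links. Write $p_c$ for the distribution of $v_c$ under $p$, and $Q_c$ for the convex set specified by the type of $c$. We write $|\cdot|$ for the $\ell_1$ norm and measure distances in that norm. The *violation* of $c$ by $p$ is $\operatorname{dist}(p_c,Q_c)$, which is convex in $p$ and at most 2.

Let $\mathbb C_G$ be the set of functions that violate no constraint. If it is nonempty, $G$ is *consistent*, and $\mathbb C_G$ has a unique member $p^*$ of maximum entropy. Cross entropy is $d(p\|q)=\sum_v p(v)\log(p(v)/q(v))$, and logarithms are natural.

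The *record* of a walk lists the types of the nodes it visits and the slot numbers at both ends of each link it uses. Given a *radius* $R\ge1$, the *view* of a node is the set of records of the walks of length at most $R$ that start there. The number of possible views is bounded independently of $n$. The nodes with a given view form a *class*.

To describe queries, fix $k,r\ge1$ and let $\mathbf x=(x_1,\dots,x_k)$ be a tuple of nodes. An *address* is an index $i$ together with a sequence of at most $r$ slot numbers. If following these slots from $x_i$ leads to a variable, the address takes that variable's value. Otherwise it takes a dummy value. Write $p[\mathbf x]$ for the joint distribution of the values of all addresses. It determines the probability of every proposition about the variables within distance $r$ of $\mathbf x$.

As an example, take $N$ binary variables, each with six slots of sorts $1,\dots,6$. For $i=1,2,3$ take $N$ constraints with two slots, of sorts $2i-1$ and $2i$. Every constraint prescribes the table
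$$p(00)=p(11)=\tfrac38,\qquad p(01)=p(10)=\tfrac18 .$$
A random wiring gives a constraint graph formed from three random permutations, which is an expander with probability tending to one. Whatever the radius, there are only three classes of constraints.

## 3 Pooling Constraints

A *rule* $\theta$ assigns to each possible view of a constraint a real function on that constraint's tuples. On a wiring $G$ it supplies a potential $\theta_c$ for each constraint, and hence a Markov network
$$q_\theta(v)=\frac1Z\exp\sum_c\theta_c(v_c).$$
Define
$$L_G(\theta)=\log Z-\sum_c\min_{z\in Q_c}\langle\theta_c,z\rangle .$$
For every $p\in\mathbb C_G$,
$$H(p)+d(p\|q_\theta)=\log Z-\sum_c\langle\theta_c,p_c\rangle\le L_G(\theta).\tag{1}$$
So $q_\theta$ is close to $p^*$ whenever some member of $\mathbb C_G$ has entropy close to $L_G(\theta)$.

It is tempting to use the potentials that would be correct on a tree,⁴ but these can be badly wrong. In our example, suppose no constraint reads the same variable twice, an event whose probability tends to $e^{-3}$. The constraints are then satisfied by the mixture that gives weight $\frac12$ to the uniform function and weight $\frac14$ to each constant assignment. The tree potentials make $q(v)$ proportional to $3^{a(v)}$, where $a(v)$ counts the constraints whose two variables agree. Since $Z\ge3^{3N}$,
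$$d(p^*\|q)\ge 3N\log3-\tfrac94N\log3-N\log2>0.13\,N .$$

We shall instead choose the rule by optimisation. Let $\bar p_c$ be the average of $p_{c'}$ over the class of $c$. The *pooled constraints* require that $\bar p_c\in Q_c$ for all $c$. By convexity they follow from the original constraints. It is convenient to impose them through a penalty $\Lambda>0$:
$$\Phi(G)=\max_p\Big[H(p)-\Lambda\sum_c\operatorname{dist}(\bar p_c,Q_c)\Big].\tag{2}$$
By strict concavity there is a unique maximiser, which we call $\nu_G$.

**Lemma 3.1** $\Phi(G)$ is the minimum of $L_G(\theta)$ over rules with entries in $[-\Lambda,\Lambda]$.

**Proof:** The function
$$H(p)+\sum_c\max_{z\in Q_c}\langle\theta_c,p_c-z\rangle$$
is continuous, concave in $p$ and convex in $\theta$. Its maximum over $p$ is $L_G(\theta)$, attained at $q_\theta$. Since $\theta_c$ is constant on classes, $p_c$ may be replaced by $\bar p_c$. By the minimax theorem,
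$$\min_{\theta_c}\max_{z\in Q_c}\langle\theta_c,\bar p_c-z\rangle=-\Lambda\operatorname{dist}(\bar p_c,Q_c),$$
so the minimum over $\theta$ is the bracket in Equation 2. A second use of the minimax theorem gives the result. ■

A *switch* exchanges the partners of two variable slots of the same sort. Call a node *disturbed* by the switch if it is within distance $R$ of an end of either link. There are at most $4D^{R+1}$ such nodes, and every other node keeps all its walks of length at most $R$. Each disturbed constraint changes $L_G(\theta)$ by at most $4\Lambda$. Hence a switch changes $L_G(\theta)$ and $\Phi(G)$ by $O(1)$.

We shall use a standard concentration inequality.⁵ If a switch changes $F(G)$ by at most $b$, then
$$\Pr\big(|F-\mathbb EF|\ge y\big)\le2e^{-y^2/(2b^2Dn)},\qquad \operatorname{Var}F\le b^2Dn.\tag{3}$$

In particular, let $\mathcal A$ be a set of wirings whose probability is bounded away from zero, and let $F$ be the number of switches needed to reach $\mathcal A$. Equation 3 forces $\mathbb EF=O(\sqrt n)$. So for each fixed $\zeta>0$, almost all wirings are within $\zeta n$ switches of $\mathcal A$.

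> ⁴ This is the pseudo-moment matching of [Wainwright et al. 2003]. Its failures are studied in [Heinemann & Globerson 2011].
> ⁵ Reveal the links one at a time. The completions of two possible outcomes of a step correspond under a single switch, so the martingale differences are at most $b$ and Azuma's inequality applies. Compare [Wormald 1999], Theorem 2.19. The duality in Lemma 3.1 is also standard: see [Dudík et al. 2007].

## 4 From Symmetry to Locality

Let a wiring evolve in continuous time. If there are $M$ variable slots of a sort, each unordered pair of them is switched at rate $1/M$. Write $G'$ for the wiring reached from $G$ at time $t$, and put
$$Tf(G)=\mathbb E[f(G')\mid G].$$
The process preserves the uniform distribution, and $T$ is a self-adjoint contraction for the mean-square norm $\|\cdot\|$. A given link is touched before time $t$ with probability at most $t$.

We first show that this noise damps any function that no small set of links can detect.

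**Lemma 4.1** Suppose $\mathbb E[g(G)\mathbf 1_{S\subseteq G}]=0$ for every set $S$ of fewer than $R$ possible links. Then $\|Tg\|\le e^{-tR/2}\|g\|$.

**Proof:** The wirings form a product of symmetric groups, one for each sort. Consider a factor $S_M$. Its functions decompose orthogonally into spaces indexed by the partitions $\lambda$ of $M$. Each space is spanned by the matrix coefficients of the corresponding irreducible representation. Put $j=M-\lambda_1$. We use two classical facts.⁶

First, the sum of all transpositions acts on this space as the scalar
$$\sum_{(a,b)\in\lambda}(b-a)\le\sum_a\frac{\lambda_a(\lambda_a-1)}2\le\frac{M(\lambda_1-1)}2,$$
where $(a,b)$ is the cell in row $a$ and column $b$. The generator of our process therefore acts as a scalar no larger than $(\lambda_1-1)/2-(M-1)/2=-j/2$.

Second, by Young's rule, the representation occurs in the permutation representation on ordered $j$-tuples of distinct points. Its matrix coefficients are therefore linear combinations of indicators $\mathbf 1_{S\subseteq G}$ with $|S|=j$.

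Now take products over the sorts. By the second fact, $g$ is orthogonal to every product space whose values of $j$ sum to less than $R$. By the first, $T$ multiplies each remaining space by at most $e^{-tR/2}$. ■

A *relabelling* $\sigma$ is a permutation of the nodes that preserves types. It acts on wirings, leaving slot numbers unchanged. A function $f(G,\mathbf x)$ of a wiring and a $k$-tuple of nodes is *invariant* if $f(\sigma G,\sigma\mathbf x)=f(G,\mathbf x)$ for every relabelling. Such a function may depend on the whole of $G$.

Let $\Pi f(G,\mathbf x)$ be the average of $f(G,\mathbf y)$ over the tuples $\mathbf y$ such that $y_i$ has the same view as $x_i$ for each $i$. Norms now refer to independent uniform $G$ and $\mathbf x$, and $T$ acts with $\mathbf x$ held fixed. The operator $\Pi$ is an orthogonal projection. Both $T$ and $\Pi$ preserve invariance.

**Theorem 4.2** Fix $k$, $R$ and $t$. Uniformly over invariant $f$ with $|f|\le1$,
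$$\|T(f-\Pi f)\|\le e^{-tR/2}+o(1).\tag{4}$$
If $0\le f\le1$, then also
$$\|Tf-\Pi Tf\|^2\le e^{-tR/2}+o(1).\tag{5}$$

**Proof:** Call $(G,\mathbf x,\mathbf y)$ *clean* if

- $x_i$ and $y_i$ have the same view for each $i$, and
- the non-backtracking walks of length at most $R$ from these $2k$ roots all end at different nodes.

Let $\#(G,\mathbf x)$ be the number of tuples with the same views as $\mathbf x$, and put
$$g(G,\mathbf x)=\sum_{\mathbf y:\ (G,\mathbf x,\mathbf y)\text{ clean}}\frac{f(G,\mathbf x)-f(G,\mathbf y)}{\#(G,\mathbf x)}.\tag{6}$$

The first step is to show that $\|f-\Pi f-g\|=o(1)$. Choose $G$ and $\mathbf x$ uniformly, and choose $\mathbf y$ uniformly among the tuples with the same views. The square of this norm is at most four times the probability that the triple is not clean.

Given $G$, each root is uniformly distributed, and roots with different indices are independent. Two such roots are within distance $2R$ with probability $O(1/n)$. The probability that $x_i$ and $y_i$ lie in a given class and are within distance $2R$ is at most $D^{2R+1}/n$, and there are boundedly many classes.

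It remains to consider two walks from the same root. Call a sort *rare* if it has fewer than $\sqrt n$ variable slots. In any wiring, only $O(\sqrt n)$ nodes are within distance $R$ of a slot of a rare sort. When the boundedly many links around a root are revealed in turn, each link of any other sort returns to a node already seen with probability $O(n^{-1/2})$. So the triple is clean with probability $1-o(1)$.

The second step is to show that $g(\cdot,\mathbf x)$ satisfies the hypothesis of Lemma 4.1. Fix $\mathbf x$ and $\mathbf y$, and consider a clean triple. We use three terms, all referring to the non-backtracking walks above.

- The end of a walk of length $j$ has *level* $j$.
- The ends of walks from $x_i$ and $y_i$ with the same record are *twins*.
- For $0\le j<R$, *layer* $j$ consists of the last links of the walks of length $j+1$.

Every link at a node of level $j<R$ belongs to layer $j-1$ or layer $j$.

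For $0\le j<R$, let $\sigma_j$ be the relabelling that exchanges every node of level at most $j$ with its twin. It permutes the links within each layer below $j$, changes the links of layer $j$, and fixes all other links. Thus $\sigma_jG$ differs from $G$ only in layer $j$.

Moreover $\sigma_j$ is an isomorphism from $(G,\mathbf x,\mathbf y)$ to $(\sigma_jG,\mathbf y,\mathbf x)$. So $(\sigma_jG,\mathbf x,\mathbf y)$ is clean, with the same levels and twins, and with the same layers apart from layer $j$. By invariance,
$$f(\sigma_jG,\mathbf x)=f(G,\mathbf y),\qquad f(\sigma_jG,\mathbf y)=f(G,\mathbf x),\qquad \#(\sigma_jG,\mathbf x)=\#(G,\mathbf x).$$
The summand in Equation 6 therefore changes sign.

Let $S$ be a set of fewer than $R$ links. For each clean $G$ containing $S$, take the least $j$ such that layer $j$ misses $S$, and send $G$ to $\sigma_jG$. The image contains $S$ and has the same least $j$. This map is thus an involution that reverses the sign of the summand. Summing over $\mathbf y$ gives $\mathbb E[g(G,\mathbf x)\mathbf 1_{S\subseteq G}]=0$.

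Since $\|g\|\le\|f-\Pi f\|+o(1)\le1+o(1)$, Lemma 4.1 and the first step give Equation 4.

Finally, suppose $0\le f\le1$ and put $w=Tf-\Pi Tf$. Then $w$ is invariant, $|w|\le1$ and $\Pi w=0$. Hence
$$\|w\|^2=\langle w,Tf\rangle=\langle Tw,f\rangle\le\|T(w-\Pi w)\|,$$
and Equation 5 follows from Equation 4. ■

> ⁶ See [Diaconis & Shahshahani 1981] for the first and [Sagan 2001] §2.11 for the second.

## 5 From Pooled to Individual Constraints

The pooled solution $\nu_G$ may violate individual constraints badly, with errors that cancel within each class. Equation 4 says that rewiring removes errors of this kind. Equation 5 says that after rewiring the local marginals depend on little but the views.

An *answer table* $\alpha$ assigns a distribution on address values to each $k$-tuple of views. We write $\alpha(\mathbf x)$ for its entry at the views of $\mathbf x$. A *table* is a pair $(\theta,\alpha)$. When we say that every large inventory has a *bounded* table with some property, we mean that the table can be taken from a finite set that does not depend on the inventory. The letter $C$ denotes constants depending only on $K,D,k,r$.

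**Proposition 5.1** Let $\varepsilon,\delta\in(0,\frac12)$. There is a radius $R\le C\varepsilon^{-1}\log(1/(\varepsilon\delta))$ at which every large inventory has a bounded table $(\theta,\alpha)$ with the following property. For almost all wirings $G$, if the pooled constraints are consistent, then some probability function $p$ satisfies:

(a) $H(p)\ge L_G(\theta)-\delta n$;

(b) at most $\delta n$ constraints are violated by more than $\varepsilon$;

(c) $|p[\mathbf x]-\alpha(\mathbf x)|\le\varepsilon$ for all but $\delta n^k$ tuples $\mathbf x$.

**Proof:** Choose $W\ge D$, depending only on $K,D,k,r$, that bounds the dimensions of the vectors $p_c$ and $p[\mathbf x]$, and also the number of links on walks of length at most $r$ from $k$ nodes. Put
$$t=\frac{\varepsilon}{8W},\qquad \eta=\frac{\varepsilon\delta}{64W},\qquad \Lambda=\frac{1+\log K}{\eta}.$$
Take the least $R\ge r$ with $e^{-tR/4}\le\eta/2$. For large $n$, Theorem 4.2 bounds both $\|T(f-\Pi f)\|$ and $\|Tf-\Pi Tf\|$ by $\eta$, for every invariant $f$ with values in $[0,1]$.

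If the pooled constraints are consistent then $\Phi(G)\ge0$. So if $\mathbb E\Phi<-n$, Equation 3 shows that they are inconsistent for almost all wirings, and there is nothing to prove. Assume then that $\mathbb E\Phi\ge-n$. Since entropy is at most $n\log K$, Equation 2 gives
$$\mathbb E\sum_c\operatorname{dist}\big((\bar\nu_G)_c,Q_c\big)\le\eta n.\tag{7}$$
Define a probability function on $V$ by
$$\mu_G=\mathbb E[\nu_{G'}\mid G].$$
We examine its entropy, its violations and its local marginals in turn.

*Entropy.* By concavity,
$$H(\mu_G)\ge\mathbb E[H(\nu_{G'})\mid G]\ge T\Phi(G).$$
The functions $\Phi$ and $T\Phi$ have the same mean, and both have variance $O(n)$. So with probability $1-o(1)$,
$$H(\mu_G)\ge\Phi(G)-\delta n/4.\tag{8}$$

*Violations.* Let $f(G,c)$ be the distribution under $\nu_G$ of the tuple that $c$ reads in $G$, and let $f$ be zero at variable nodes. Because $\nu_G$ is the unique maximiser, every coordinate of $f$ is invariant. Also $\Pi f(G,c)=(\bar\nu_G)_c$.

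With probability at least $1-Wt$, the constraint $c$ reads the same variables in $G'$ as in $G$. Hence $|(\mu_G)_c-Tf(G,c)|\le2Wt=\varepsilon/4$. By convexity of the distance,
$$\operatorname{dist}((\mu_G)_c,Q_c)\le\frac\varepsilon4+|T(f-\Pi f)(G,c)|+\mathbb E\big[\operatorname{dist}(\Pi f(G',c),Q_c)\mid G\big].$$
Summed over $c$, the last two terms have expectation at most $W\eta n+\eta n$, by Equations 4 and 7. The expected number of constraints violated by more than $\varepsilon$ is thus at most $4W\eta n/\varepsilon=\delta n/16$.

*Local marginals.* Let $F(G,\mathbf x)=\nu_G[\mathbf x]$, with addresses followed in $G$. As before, $|\mu_G[\mathbf x]-TF(G,\mathbf x)|\le\varepsilon/4$. For each $G$, the function $\Pi TF(G,\cdot)$ depends only on views, and so defines an answer table $\alpha_G$. Its entries at views that do not occur may be chosen arbitrarily.

Equation 5 gives $\mathbb E|TF-\Pi TF|\le W\eta$. The expected proportion of tuples with $|\mu_G[\mathbf x]-\alpha_G(\mathbf x)|>\varepsilon/2$ is therefore at most $4W\eta/\varepsilon=\delta/16$.

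*One table for almost all wirings.* Call $G$ *good* if Equation 8 holds and there are at most $\delta n/2$ exceptional constraints and at most $\delta n^k/2$ exceptional tuples. By Markov's inequality, at least half of all wirings are good when $n$ is large.

For each good $G$, take a minimising rule from Lemma 3.1. Round its entries to a fixed finite grid in $[-\Lambda,\Lambda]$, moving each by at most $\delta/8$. This changes $L_G$ by at most $\delta n/4$. Round the entries of $\alpha_G$ to a fixed finite $\varepsilon/2$-net.

Only boundedly many tables can result. One of them, $(\theta,\alpha)$, is therefore shared by a set $\mathcal A$ of good wirings whose probability is bounded away from zero. For $G_0\in\mathcal A$, the function $\mu_{G_0}$ satisfies (a)–(c) on $G_0$ with $\delta/2$ in place of $\delta$.

Almost all wirings $G$ are within $\zeta n$ switches of some $G_0\in\mathcal A$. For such a $G$ take $p=\mu_{G_0}$. The switches disturb $O(\zeta n)$ nodes and change $L(\theta)$ by $O(\zeta n)$. At undisturbed nodes the views, the variables read and the addresses are unchanged. So a small enough constant $\zeta$ gives (a)–(c) on $G$. ■

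We now repair the few constraints that remain violated. The repair uses a boundary at a random distance, as in the shifting technique of [Baker 1994].

**Lemma 5.2** Let $B$ be a set of constraints and $\ell$ a positive integer. Suppose $p$ violates each constraint outside $B$ by at most $\varepsilon$, and $p'$ violates each constraint within distance $2\ell$ of $B$ by at most $\varepsilon$. Then there is a function $p''$ such that

- $p''$ violates every constraint by at most $\varepsilon+2/\ell$;
- $p''$ and $p$ have the same joint distribution on the variables at distance greater than $2\ell$ from $B$;
- $H(p'')\ge H(p)-|B|D^{2\ell+1}\log K$.

**Proof:** For $j=1,\dots,\ell$, let $U_j$ be the set of variables within distance $2j-1$ of $B$. Let $p^j$ be the product of the marginal of $p'$ on $U_j$ and the marginal of $p$ on $V\setminus U_j$. Let $p''$ be the average of the $p^j$.

A constraint at distance $2i$ from $B$ reads only variables at distance $2i\pm1$. If $i<j$, its marginal under $p^j$ is $p'_c$. If $i>j$, including the case of infinite distance, it lies outside $B$ and its marginal is $p_c$. So its violation exceeds $\varepsilon$ for at most one $j$, and convexity gives the first claim.

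Every $p^j$ agrees with $p$ off $U_\ell$, which gives the second claim. This common marginal has entropy at least $H(p)-|U_\ell|\log K$, which gives the third. ■

**Theorem 5.3** Let $\varepsilon\in(0,\frac12)$. There is a radius $R\le C\varepsilon^{-2}$ at which every large inventory has a bounded table $(\theta,\alpha)$ with the following property. For almost all wirings $G$, if $G$ is consistent, then some probability function $p$ satisfies:

(i) no constraint is violated by more than $\varepsilon$;

(ii) $H(p)\ge L_G(\theta)-\varepsilon n\ge H(p^*)-\varepsilon n$;

(iii) $|p[\mathbf x]-\alpha(\mathbf x)|\le\varepsilon$ for all but $\varepsilon n^k$ tuples $\mathbf x$.

**Proof:** Put
$$\ell=\lceil4/\varepsilon\rceil,\qquad \delta=\frac{\varepsilon}{4k(1+\log K)D^{2\ell+r+1}},$$
and apply Proposition 5.1 with $\varepsilon/2$ and $\delta$. Since $\log(1/\delta)\le C/\varepsilon$, the radius is as stated.

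Let $B$ consist of the constraints violated by more than $\varepsilon/2$. Apply Lemma 5.2 with $p'=p^*$. The violations are now at most $\varepsilon/2+2/\ell\le\varepsilon$. The entropy falls short of $L_G(\theta)$ by at most $\delta n(1+D^{2\ell+1}\log K)\le\varepsilon n$. The second inequality in (ii) follows from Equation 1.

The repair changes $p[\mathbf x]$ only if some $x_i$ is within distance $2\ell+r$ of $B$. This adds a proportion at most $k\delta D^{2\ell+r+1}\le\varepsilon/4$ to the proportion $\delta$ of exceptional tuples. ■

The radius does not depend on the number of types or on what the constraints say. They may force strong correlations, or be purely logical.

## 6 The Maximum Entropy Function

To draw conclusions about $p^*$ itself we must remove the remaining violations. This is possible when the constraints leave some margin.

For $0<\gamma\le1$, call a consistent wiring *$\gamma$-stable* if it has the following property. Whenever $0<\tau\le1$ and $p$ violates each constraint by at most $\gamma\tau$, there is a probability function $w$ with $(1-\tau)p+\tau w\in\mathbb C_G$.

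Two familiar kinds of knowledge are stable: interval estimates with room to spare, and marginal tables that have been smoothed towards the uniform function $u$.

**Lemma 6.1** Let $p^\circ\in\mathbb C_G$.

(a) Suppose each $Q_c$ contains every vector whose entries sum to one and which lies within distance $\gamma$ of $p^\circ_c$. Then $G$ is $\gamma$-stable.

(b) Suppose each $Q_c$ is a single point and $p^\circ\ge\gamma u$. Then $G$ is $\kappa\gamma$-stable, where $\kappa>0$ depends only on $K$ and $D$.

**Proof:** For (a), take $w=p^\circ$. If $z\in Q_c$ is nearest to $p_c$, then
$$(1-\tau)p_c+\tau p^\circ_c=(1-\tau)z+\tau\Big(p^\circ_c+\frac{1-\tau}{\tau}(p_c-z)\Big)\in Q_c .$$

For (b), put $J=2^DD^4$ and $\kappa=1/(J(2K)^D)$. Suppose $p$ violates each constraint by at most $\kappa\gamma\tau$. By a *constraint set* we mean the set of variables read by a constraint. The signed measure
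$$e=\frac{1-\tau}{\tau\gamma}(p^\circ-p)$$
has total mass zero, and its marginal on each constraint set has norm at most $\kappa$.

It suffices to find a probability function $w'$ with the same marginals as $u+e$ on every constraint set. For then $w=p^\circ-\gamma u+\gamma w'$ is a probability function, and $(1-\tau)p+\tau w$ has the same marginals as $p^\circ$ on those sets.

For each subset $S$ of a constraint set, let $\phi_S$ be the density of the marginal of $e$ on $S$ with respect to the uniform function. Put
$$\psi_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi_{S'} .$$
Then $\psi_\emptyset=0$ and $\phi_S=\sum_{S'\subseteq S}\psi_{S'}$. Each $\psi_S$ averages to zero over any one variable of $S$, and its values are bounded by $(2K)^D\kappa=1/J$.

Say that two nonempty such sets conflict if some constraint set meets both. Each conflicts with at most $J$ sets, itself included. So we can give the sets $J$ colours, with distinct conflicting sets coloured differently. For each colour $j$, put
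$$w_j=u\prod_{S\text{ of colour }j}(1+J\psi_S).$$
The sets of one colour are disjoint, so $w_j$ is a probability function.

A constraint set $X$ meets at most one set of colour $j$. The marginal density of $w_j$ on $X$ is $1+J\psi_S$ if some set $S$ of colour $j$ is contained in $X$, and is 1 otherwise. The average $w'$ of the $w_j$ therefore has marginal density $1+\phi_X$ on $X$, as required. ■

**Theorem 6.2** Let $\varepsilon\in(0,\frac12)$ and $0<\gamma\le1$. There is a radius $R\le C(\gamma\varepsilon)^{-2}$ at which every large inventory has a bounded table $(\theta,\alpha)$ with the following property. For almost all wirings $G$, if $G$ is $\gamma$-stable, then:

(i) $d(p^*\|q_\theta)\le\varepsilon n$;

(ii) $\displaystyle\sum_{A\in V}\mathbb E_{p^*}\,d\big(p^*(A\mid V\setminus\{A\})\,\big\|\,q_\theta(A\mid V\setminus\{A\})\big)\le\varepsilon n$;

(iii) some $p\in\mathbb C_G$ has $H(p)\ge H(p^*)-\varepsilon n$, and has $|p[\mathbf x]-\alpha(\mathbf x)|\le\varepsilon$ for all but $\varepsilon n^k$ tuples $\mathbf x$.

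**Proof:** Put $\tau=\varepsilon/(4D^2(1+\log K))$ and apply Theorem 5.3 with accuracy $\gamma\tau$. Call the resulting function $\tilde p$. By stability, some mixture $p=(1-\tau)\tilde p+\tau w$ lies in $\mathbb C_G$. By concavity,
$$H(p^*)\ge H(p)\ge H(\tilde p)-\tau n\log K\ge L_G(\theta)-\frac{\varepsilon n}{4D^2}.$$
Equation 1 now gives
$$d(p^*\|q_\theta)\le\frac{\varepsilon n}{4D^2},\tag{9}$$
and it gives the entropy bound in (iii). Mixing moves each local marginal by at most $2\tau$, and $\gamma\tau+2\tau\le\varepsilon$. This proves (i) and (iii).

For (ii), note that the constraint graph has degree less than $D^2$. So $V$ can be partitioned into $D^2$ sets $I$, each containing at most one variable from any constraint set.

Under $q_\theta$ the variables of $I$ are independent conditional on $V\setminus I$. The same holds under $p^*$.⁷ Indeed, replacing their conditional distribution by the product of its one-variable marginals preserves every constrained marginal and does not lower the entropy. Since the maximiser is unique, the replacement leaves $p^*$ unchanged.

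By the chain rule for cross entropy, the terms of (ii) with $A\in I$ therefore sum to at most $d(p^*\|q_\theta)$. Summing over the sets $I$ and using Equation 9 gives (ii). ■

Part (ii) concerns the exact maximiser. Its conditional probabilities are fixed by an optimisation over the whole domain. Yet on average they can be recovered from the views of the constraints in which each variable occurs.

In our example, Lemma 6.1(b) applies with $\gamma=\frac12$ whenever no constraint reads a variable twice. So three potentials approximate $p^*$ on all but an exponentially small proportion of these wirings, although the tree potentials fail on every one of them.

The example also shows that some wirings must be excepted. Let the three permutations coincide, with half the variables in 2-cycles and half in 3-cycles. Given that all its neighbours take the value 0, the odds under $p^*$ that a variable takes the value 0 are $3:1$ in a 2-cycle. In a 3-cycle each constant assignment has probability $\frac5{16}$ and each other assignment has probability $\frac1{16}$, so the odds are $5:1$. Every rule, at every radius, gives the same odds in both cases. Hence (ii) fails on this wiring when $\varepsilon$ is small.

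> ⁷ This is an instance of [Williamson 2002], Theorem 4.1.

## 7 Locality and Probabilistic Logic

Consider premises of the form $p(\varphi)\in[a,b]$, drawn from finitely many patterns. Suppose each sentence $\varphi$ mentions at most $D$ propositional variables, and each variable occurs in at most $D$ premises. Such premises are constraints in the sense of §2.

Theorem 5.3 supplies a procedure for evaluating a sentence $\psi$ whose variables lie within distance $r$ of $k$ given nodes. Compute the views of those nodes, look up their entry in $\alpha$, and sum over the assignments that satisfy $\psi$. Given the table, this takes a number of steps independent of $n$.

For almost all wirings, if the premises are consistent, the answers at all but a proportion $\varepsilon$ of positions are within $\varepsilon$ of those of one probability function. That function nearly maximises entropy and meets every premise to within $\varepsilon$. Under Theorem 6.2 it meets them exactly. The guarantee is relative to this near-maximiser, whose unconditional probabilities need not be close to those of $p^*$.

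We have so far assumed that the premises are consistent. Two things are plainly necessary for this: small sets of premises must be consistent, and so must the pooled constraints. For most wirings these conditions are also approximately sufficient.

**Theorem 7.1** Let $\varepsilon\in(0,\frac12)$ and $\beta>0$, and consider inventories in which every sort that occurs has at least $\beta n$ variable slots. There are a radius $R$ and a number $m$, both independent of $n$, such that the following holds with probability $1-o(1)$. If the pooled constraints are consistent, and every set of at most $m$ constraints is consistent, then some probability function violates no constraint by more than $\varepsilon$.

**Proof:** Put $\eta=\varepsilon/(12D)$, $\rho=\lceil1/\eta\rceil$, $\ell=\lceil4/\varepsilon\rceil$ and $m=\rho D^\rho$.

We first show that small sets of nodes span few links. For $j\le\beta n/D$, the probability that some $j$ nodes span more than $(1+\eta)j$ links is at most
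$$\Big(\frac{en}{j}\Big)^j2^{Dj}\Big(\frac{Dj}{\beta n}\Big)^{(1+\eta)j}=\Big(O(1)\,(j/n)^\eta\Big)^j .$$
For a small enough constant $a\in(0,1)$, these bounds sum to $o(1)$ over $1\le j\le an$. We may therefore assume that no set of $j\le an$ nodes spans more than $(1+\eta)j$ links.

Apply Proposition 5.1 with $\varepsilon/2$ and $\delta=a/D^{2\ell+2}$. It gives a function $p$ and a set $B$ of at most $\delta n$ constraints outside which the violations are at most $\varepsilon/2$. Let $X$ be the set of nodes within distance $2\ell+1$ of $B$, so that $|X|\le an$. We shall break $X$ at random into pieces of at most $m$ nodes.

By the fractional form of Hall's theorem, each link inside $X$ can divide a unit weight between its ends so that no node receives more than $1+\eta$. Dividing by $1+\eta$ gives a fractional matching between links and nodes, which is an average of matchings. Choose a matching accordingly, and keep only the matched links. Each link is lost with probability at most $\eta$. Each component now has no more links than nodes, and so has at most one cycle.

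If a component has a cycle of more than $\rho$ links, delete a uniformly chosen link of that cycle. In each component, measure depth from the remaining cycle, or from an arbitrary node if there is none. Choose a uniform residue modulo $\rho$, and delete the links between depths $j$ and $j+1$ whenever $j$ has that residue. The resulting pieces have at most $m$ nodes. In all, each link is lost with probability at most $\eta+2/\rho\le3\eta$.

On the variables of each piece, choose a function satisfying those of its constraints that have kept all their links. This is possible by hypothesis. Take the product over the pieces, make the remaining variables independent and uniform, and average over the random choices. Call the result $p'$.

A constraint within distance $2\ell$ of $B$ has all its links inside $X$, and it keeps them with probability at least $1-3D\eta$. So $p'$ violates it by at most $6D\eta=\varepsilon/2$. Lemma 5.2, applied to $p$ and $p'$, completes the proof. ■

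## 8 Concluding Remarks

Williamson's construction reduces the parameters of entropy maximisation from exponentially many to linearly many. For stable convex constraints on almost all sparse wirings, we have seen that boundedly many suffice at any fixed accuracy per variable, and that they are attached to constraints by a local rule.

This extends three lines of earlier work.

First, in lifted inference, parameters are tied along the orbits of an automorphism group.⁸ Tying by local appearance is known to be valid for explicitly given linear programs, such as local relaxations of the inference problem.⁹ Our results show that it is approximately valid for the unrelaxed entropy problem, on graphs that need have no automorphisms.

Second, local methods on tree-like graphs have been justified under conditions such as decay of correlations or replica symmetry.¹⁰ No such condition is needed here, and the example of §3 shows that the right rule can differ from the tree rule.

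Third, the idea of perturbing a random instance to decorrelate its solutions comes from the study of chaos in spin glasses. In that work, sign symmetries of the couplings have been used to show that low-degree spectral coefficients vanish.¹¹ Theorem 4.2 follows the same plan with an exchange of layers, which requires no symmetry in the constraints. Typed random wirings similar to those of §2 appear in [Bapst & Coja-Oghlan 2016].

Three limitations should be kept in mind. The exceptional proportion is measured among all wirings, so the theorems may say nothing when consistent wirings are themselves exponentially rare. The network $q_\theta$ is undirected, and no method for sampling from it is given. Finally, the table is shown to exist and to have bounded size, but no fast method for selecting it is given. Without it, one can still produce in linear time a bounded list of networks, one of which satisfies Theorem 6.2(i).

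The last point suggests a next step. Suppose $\mathbb E L_G(\theta)/n$ converges for each rule along a sequence of inventories. These functions are uniformly Lipschitz in $\theta$, so the convergence is uniform over rules with entries in $[-\Lambda,\Lambda]$. By Equation 3, a minimiser of the limit then serves as the rule for all large $n$. Convergence of this kind has been proved by interpolation for various families of interactions.¹² Effective rates for general potentials would make the rule computable in time independent of $n$. It would also be interesting to know whether the radius $O(\varepsilon^{-2})$ can be reduced, and what remains true when independence constraints are allowed.

> ⁸ [Bui et al. 2013].
> ⁹ [Grohe et al. 2014].
> ¹⁰ [Heinemann & Globerson 2014], [Coja-Oghlan & Perkins 2016].
> ¹¹ [Chatterjee 2014], [Chatterjee 2023], [Chen et al. 2024].
> ¹² [Bayati et al. 2013], [Gamarnik 2014].
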